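\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openproblem}[theorem]{Open Problem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf Queues let a randomizing CAV fleet keep a market in which every driver dislikes it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how reluctant drivers can be and still all prefer a collectively routed fleet of autonomous vehicles (CAVs) to independent driving (HDVs). The fleet randomizes, and an HDV knows the distribution of traffic but not the pattern of the day. With static link delay functions, fleet members cannot be faster than HDVs on average, so reluctant drivers are kept only at the expense of enthusiasts. We show that this restriction fails for first-in-first-out point queues, and we determine what replaces it. Suppose that departure times are fixed, demand is periodic, every route has at most $n$ bottlenecks, and the network could carry its demand on shortest routes at free flow. Over all such networks, the supremum of the factors by which every driver may dislike time in a CAV and still stay with the fleet is exactly $2n-1$. For acyclic networks with a common origin or destination it is exactly $n$. Without the capacity assumption each constant grows by at most one. When departure times are chosen, one bottleneck already gives the fleet an advantage. In Vickrey's model with identical drivers, unit demand, capacity and value of time, and penalties $\beta<1$ for earliness and $\eta$ for lateness, a fleet of share $s$ can offer its members a mean saving of at most $(\beta+\eta)s/6$. This is attained for all $s$ up to an explicit threshold. We also find the strategy with the largest saving for a full fleet which may not make the rush hour end later. For standard parameters it removes $48\%$ of the queueing without tolls.
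\end{abstract}

\section{Introduction}

Much of the delay in urban traffic is spent in queues, and queues act asymmetrically. A vehicle delays those behind it but not those ahead, and a delay at one junction changes the time at which a driver meets the next. Static delay functions leave these effects out. This matters when one player controls many vehicles and can decide where and when the queues form.

Jamr\'oz, Kucharski and Watling \cite{JKW} introduced a market in which every driver either drives independently or joins a fleet whose operator maximizes market share. Driver $i$ weighs time in a CAV by a discount factor $\gamma_i$, which is below one for an enthusiast and above one for a reluctant driver. On parallel routes with static delays they found that a randomizing fleet can keep reluctant drivers: it congests a randomly chosen route with enthusiasts and sends the reluctant along another. They conjectured that similar effects occur in more realistic traffic, and listed non-parallel routes and departure time choice among the open directions.

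That mechanism has a built-in limit. In a static network, whatever the fleet does, its members are on average no faster than an independent driver (Proposition~\ref{static}). A population in which everyone is reluctant is therefore safe. In this paper we show that with queues it is not, and we measure exactly how far the fleet can go.

Our main result, Theorem~\ref{main}, concerns networks of point queues with fixed departure times, periodic demand and at most $n$ bottlenecks per route. Suppose that the demand could be carried on shortest routes at free flow, and that the fleet holds the whole market. Let $\bar\gamma$ be the mean discount factor, weighted by travel time, and let $D$ be the fraction of all travel time which is delay. Then
\[
\bar\gamma\ \le\ 1+(K-1)D,
\]
where $K=2n-1$ in general and $K=n$ for acyclic networks with a common origin or destination. In both classes the bound is best possible for every $n$ and every $D\in(0,1)$. The extremal strategy is a \emph{rolling roadblock}: groups of members queue at consecutive bottlenecks, timed so that an outsider waits behind all of them while each member waits only once.

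We then let drivers choose their departure times at a single bottleneck \cite{Vickrey,ADL}. The advantage a fleet can offer is at most proportional to its share, and exactly proportional for small shares (Theorem~\ref{sixth}). This gives an exact critical mass in mildly reluctant populations. The optimal strategies we construct make queues unpredictable but reduce them on average (Theorems~\ref{sixth} and~\ref{full}).

Section~\ref{model} sets up the model and the research questions. Section~\ref{upper} bounds the delay which any traffic pattern can impose on independent drivers. Section~\ref{lower} constructs matching strategies and proves the main theorem. Section~\ref{vickrey} treats departure time choice, Section~\ref{scenarios} gives numerical illustrations, and Section~\ref{discussion} discusses consequences and limitations.

\subsection{Background}

The market of \cite{JKW} was studied further in \cite{JGK}, by simulating competing fleets on two routes. For $\gamma_i\equiv1$, a fleet which nobody wants to leave is a coarse correlated equilibrium in the sense of Moulin and Vial \cite{MV}. In static nonatomic routing such equilibria give nothing beyond Wardrop equilibrium costs \cite{BEL,KST}. Proposition~\ref{static} is a form of this known fact.

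The underlying property is monotonicity of route costs in route flows. It holds for point queues with one bottleneck per route \cite{SG,Mounce}, but fails in general networks \cite{MS} and in the morning commute with departure time choice \cite{LG}. These failures have been studied in connection with uniqueness and stability of equilibria. To our knowledge, the market power they give to a large player has not been quantified. The Stackelberg leader for flows over time in \cite{BFA} acts on capacities and aims at efficiency, while the large bottleneck users in \cite{SLPB} choose deterministic schedules.

The closest precedent for Section~\ref{vickrey} is due to Rivera, Scarsini and Tomala \cite{RST}. They showed that correlation improves efficiency in a discrete bottleneck game with a heavy penalty for missing a deadline, and the idea that random congestion can discipline departure times is theirs. We work in the continuous model with finite linear penalties and a coordinator who controls any given share of the traffic.

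\section{Model formulation and research questions}\label{model}

\subsection{Dynamics of the system}

The network is a finite directed graph and routes are simple paths. Link $e$ consists of a point queue of capacity $c_e\in(0,\infty]$ followed by a road with a constant nonnegative free-flow time. Links of finite capacity are called {\bf bottlenecks}.

Drivers are infinitesimal. Each has an origin, a destination and, until Section~\ref{vickrey}, a fixed departure time. Departure rates are bounded. Demand and traffic are periodic in time with period $\Pi$, and $(I,di)$ denotes the drivers of one period. This covers steady demand and, for large $\Pi$, an isolated peak.

An {\bf assignment} gives every driver a route. If $A_e$ is the resulting measure of arrival times at bottleneck $e$, then a vehicle arriving at time $t$ waits
\[
w_e(t)=\sup_{t'\le t}\left\{A_e([t',t])/c_e-(t-t')\right\}.
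\]
We consider assignments together with traffic which obeys this law and has finite waiting times. We use three standard properties of point queues.
\begin{itemize}
\item[(P1)] $w_e$ is continuous, nonnegative and periodic, and $t+w_e(t)$ is nondecreasing (first in, first out).
\item[(P2)] Vehicles leave the queue at rate at most $c_e$.
\item[(P3)] The queue has length $c_ew_e(t)$, so the total waiting time per period is $W=\sum_e c_e\int_0^\Pi w_e(t)\,dt$, the sum being over bottlenecks.
\end{itemize}

Let $\tau_i$ be the least free-flow time of a route of driver $i$. The network has {\bf sufficient capacity} if some assignment gives every driver the travel time $\tau_i$.

\subsection{User behaviour}

Each day the fleet draws an assignment of its members at random. Let $t_i(R)$ be the time driver $i$ would need on route $R$ on that day. Let $T_i$ be the expected time on the route which $i$ actually takes, assumed integrable over $I$, and put
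\[
L_i=\min_R\ \E\,t_i(R).
\]
As in \cite{JKW}, the disutilities of the two modes are
\[
u_i^{HDV}=L_i,\qquad u_i^{CAV}=\gamma_iT_i .
\]
Thus the mode, and the route of an HDV, are chosen without knowledge of the day's draw, and members follow their instructions.

To select a fraction $p$ of a stream of members, the fleet labels them by points of a circle, rotates the circle uniformly at random, and takes a fixed arc of relative length $p$. The selected flow is then exact, and each member is selected with probability $p$. All roles below are shared out in this way.

\subsection{Research questions}

\begin{itemize}
\item[{\bf (Q1)}] How reluctant can a population be and still stay entirely with the fleet?
\item[{\bf (Q2)}] How much delay must the fleet create to keep it?
\item[{\bf (Q3)}] What changes when drivers choose their departure times?
\end{itemize}
Theorem~\ref{main} addresses (Q1) and (Q2), and Section~\ref{vickrey} addresses (Q3).

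\subsection{Equilibria}

\begin{definition}[State]
A {\bf state} consists of a set of members $I^{CAV}\subset I$ and a random assignment in which every other driver $i$ uses a fixed route attaining $L_i$. The fleet {\bf holds the whole market} if $I^{CAV}=I$ and $\gamma_iT_i\le L_i$ for every $i$.
\end{definition}

The second notion is the dynamic fleet-human equilibrium of \cite{JKW} at full market share. The following benchmark shows what can be achieved without queues.

\begin{proposition}[Static benchmark]\label{static}
Suppose instead that link times are nonnegative nondecreasing functions $t_e(q_e)$ of the daily link flows. Then every state satisfies $\int_{I^{CAV}}T_i\,di\ge\int_{I^{CAV}}L_i\,di$. In particular, a fleet with positive total travel time cannot satisfy $\gamma_iT_i\le L_i$ for all its members if they all have $\gamma_i>1$.
\end{proposition}

\begin{proof}
By Chebyshev's correlation inequality,
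\[
\int_IT_i\,di=\sum_e\E[q_et_e(q_e)]\ge\sum_e\E q_e\ \E t_e(q_e)\ge\int_IL_i\,di .
\]
The last step holds because the mean flows route the whole demand. It remains to subtract the HDVs, for whom $T_i=L_i$.
\end{proof}

\section{Delay of independent drivers in networks of queues}\label{upper}

In this section we bound the delay of an outsider by the waiting which actually takes place. The difficulty is that an outsider who has been held up once reaches later bottlenecks at shifted times, and many outsiders can be shifted onto the peak of the same queue. We control this by a maximal inequality, whose proof is a covering argument in the spirit of Riesz \cite{Riesz}.

\begin{proposition}[Maximal inequality for a queue]\label{maximal}
Let $w$ satisfy (P1). Put $w^{(0)}=w$ and, for $\kappa>0$,
\[
w^{(\kappa)}(x)=\sup_{z\ge0}\{w(x+z)-z/\kappa\}.
\]
Then $w^{(\kappa)}\ge w$ and $\int_0^\Pi w^{(\kappa)}\le(\kappa+1)\int_0^\Pi w$.
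\end{proposition}

\begin{proof}
The first claim follows by taking $z=0$. For the second, let $\kappa>0$. It suffices to show that for every $\lambda>0$ the measure per period of $\{w^{(\kappa)}>\lambda\}$ is at most $\kappa+1$ times that of $\{w>\lambda\}$, and then to integrate over $\lambda$.

This is clear if $w>\lambda$ everywhere. Otherwise $\{w>\lambda\}$ is a periodic union of disjoint bounded open intervals. Suppose $w^{(\kappa)}(x)>\lambda$ and choose $t=x+z\ge x$ with $w(t)>\lambda+z/\kappa$. Let $(u,v)$ be the interval containing $t$. Since $w(v)=\lambda$ and $v+w(v)\ge t+w(t)$, we have $v-t>z/\kappa$. Hence
\[
u-\kappa(v-u)<t-\kappa(v-t)<x<v .
\]
So $\{w^{(\kappa)}>\lambda\}$ is covered by the intervals $(u-\kappa(v-u),v)$, which have lengths $(\kappa+1)(v-u)$.
\end{proof}

\begin{definition}[The constant $K$]\label{K}
Let every route contain at most $n\ge1$ bottlenecks. For the class of all such networks put $K=2n-1$. For the subclass of acyclic networks in which all drivers have a common origin, or all have a common destination, put $K=n$.
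\end{definition}

\begin{theorem}[Delay inequality]\label{delay}
Take a network from either class of Definition~\ref{K} and two assignments of its demand. Let the first, called the reference, have routes $R_i$ and travel times $t_i^\circ$. Let the second have total waiting time $W$ and route times $t_i(\cdot)$. Then
\[
\int_I t_i(R_i)\,di\ \le\ \int_I t_i^\circ\,di+K\,W .
\]
\end{theorem}

\begin{proof}
Fix a driver $i$. Let $e_1,\dots,e_m$, where $m\le n$, be the bottlenecks along $R_i$, and let $x_j$ be the time at which $i$ leaves the queue of $e_j$ in the reference. With $w_e$ the waiting times of the second assignment, define the lags
\[
z_0=0,\qquad z_j=z_{j-1}+w_{e_j}(x_j+z_{j-1})\quad(1\le j\le m),\qquad z_j=z_m\quad(j>m).
\]
A driver following $R_i$ through the second assignment leaves the queue of $e_j$ by time $x_j+z_j$. Indeed, by induction the driver reaches this queue at most $z_{j-1}$ later than in the reference, hence by time $x_j+z_{j-1}$, and (P1) applies. Therefore $t_i(R_i)\le t_i^\circ+z_n$. Writing $Z_j=\int_Iz_j\,di$, we have to show that $Z_n\le KW$.

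By (P2) for the reference, any nonnegative periodic functions $f_e$ satisfy
\begin{equation}\label{cap}
\int_I\sum_{j=1}^m f_{e_j}(x_j)\,di\le\sum_ec_e\int_0^\Pi f_e(x)\,dx .
\end{equation}

\emph{i) General networks.} Taking $f_e=w_e$ gives $Z_1\le W$. Let $2\le k\le n$. For $j\le m$,
\[
z_j-z_{j-1}-\frac{z_{j-1}}{k-1}=w_{e_j}(x_j+z_{j-1})-\frac{z_{j-1}}{k-1}\le w_{e_j}^{(k-1)}(x_j),
\]
and for $j>m$ the left side is nonpositive. Sum over $j=1,\dots,k$ and integrate over $I$. By \eqref{cap}, Proposition~\ref{maximal} and (P3),
\[
Z_k\le kW+\frac{Z_1+\dots+Z_{k-1}}{k-1}.
\]
The mean of the first $k-1$ odd numbers is $k-1$, so induction gives $Z_k\le(2k-1)W$.

\emph{ii) Acyclic networks with a common origin or destination.} Delete the links which lie on no route. Every remaining path is then part of a route. Let $\ell(e)$ be the largest number of bottlenecks on a path ending with bottleneck $e$. Then $1\le\ell(e)\le n$, and $\ell$ increases strictly along routes. Put
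\[
f_e=w_e^{(\ell(e)-1)}/\ell(e).
\]
Proposition~\ref{maximal} gives $\int_0^\Pi f_e\le\int_0^\Pi w_e$. We have $z_1/\ell(e_1)\le f_{e_1}(x_1)$. For $2\le j\le m$ and $\ell=\ell(e_j)$,
\[
\frac{z_j}{\ell}-\frac{z_{j-1}}{\ell(e_{j-1})}\le\frac{z_j}{\ell}-\frac{z_{j-1}}{\ell-1}
=\frac1\ell\left(w_{e_j}(x_j+z_{j-1})-\frac{z_{j-1}}{\ell-1}\right)\le f_{e_j}(x_j).
\]
Adding these inequalities yields $z_n/n\le\sum_{j\le m}f_{e_j}(x_j)$, and \eqref{cap} gives $Z_n\le nW$.
\end{proof}

\begin{remark}
Theorem~\ref{delay} holds for each day separately. It therefore also applies to averages over any sequence of days, including sequences which the fleet chooses adaptively.
\end{remark}

\section{Rolling roadblocks and full market share}\label{lower}

We now show that a fleet can realize both constants, for every individual driver and by route choice alone. In the two constructions all bottlenecks have capacity $1$. Links called \emph{ramps} and \emph{bypasses} have infinite capacity and a small free-flow time $B>0$. All other free-flow times are zero for the moment.

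\begin{definition}[Plug]
Fix an integer $J\ge2$. A bottleneck is {\bf plugged for time $k$} if, starting empty, it receives flow at rate $J+1$ during $[k-1/J,k]$ and no flow during $(k,k+1]$.
\end{definition}

A plug has mass $1+1/J$. The waiting time within it grows linearly from $0$ to $1$, so its mean is $1/2$. A vehicle which arrives at time $k$ or later leaves no earlier than $k+1$. By induction we obtain the {\bf rolling roadblock}:
\begin{itemize}
\item[(R)] If the $n$ bottlenecks of a route are plugged, in order, for times $k,k+1,\dots,k+n-1$, then a vehicle which enters the route at time $k$ or later does not complete it before $k+n$.
\end{itemize}
The members forming a plug reach their bottleneck by a ramp and leave by another ramp. Their mean travel time is thus $1/2+2B$.

\begin{proposition}[One origin and one destination]\label{line}
Let $n\ge2$ and $0<\varepsilon<1$. There is an acyclic network with one origin-destination pair, constant demand, sufficient capacity and at most $n$ bottlenecks per route, which has the following property. For every share $s\in[\varepsilon,1]$ there is a state in which all drivers have the same $L_i=L$, all members have the same $T_i=T>0$, and
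\[
L\ge(1-\varepsilon)\,s\,n\,T .
\]
\end{proposition}

\begin{proof}
Put $M=\lceil(J+1)/\varepsilon\rceil$, $B=n/(2M)$ and $\Pi=n$. The origin is joined to the destination by $M$ parallel roads, each a chain of $n$ bottlenecks, and by one bypass. Ramps lead from the origin to the entrance of every bottleneck, and from the exit of every bottleneck to the destination. The demand has rate $M$, so the capacity is sufficient.

Members form a fraction $s$ of the flow at every instant, and all HDVs take the bypass. The fleet draws a road and a phase $\sigma\in[0,n)$, uniformly and independently. It plugs the bottlenecks of this road, in order, for times $\sigma,\dots,\sigma+n-1$ modulo $n$. This is possible because $sM\ge J+1$ and different plugs depart during disjoint time intervals. The remaining members are spread evenly over the roads, except that those due for the chosen road take the bypass. No queue forms on the other roads.

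Consider an outsider on a fixed road. This road is chosen with probability $1/M$. The time $y$ from the start of the latest roadblock to the outsider's departure is uniform on $[0,n)$, and by (R) the trip then takes at least $n-y$. So the expected time is at least $n/(2M)=B$. Every other route contains a ramp or the bypass. Hence $L=B$, and the HDVs are on an optimal route.

Per unit of time, a mass $1+1/J$ of members serves in plugs and a mass at most $1$ takes the bypass. By symmetry all members have the same expected time, and
\[
T\le\frac{(1+1/J)(1/2+2B)+B}{sM}=\frac{L}{sn}\Big[(1+1/J)(1+4B)+2B\Big].
\]
The bracket does not depend on $s$ and tends to $1$ as $J\to\infty$.
\end{proof}

In Proposition~\ref{line} an outsider meets, on average, half of the roadblock. With several origins, every outsider can be made to meet nearly all of it.

\begin{proposition}[Ring roads]\label{ring}
Let $n\ge2$ and $\varepsilon>0$. There are a network with periodic demand, sufficient capacity and at most $n$ bottlenecks per route, and a state with $I^{CAV}=I$, such that $\inf_iL_i>0$ and, for every $i$, $T_i>0$ and
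\[
L_i\ge(2n-1-\varepsilon)\,T_i .
\]
\end{proposition}

\begin{proof}
Put $B=n/(2J)$ and $\Pi=n$. Take $2J$ disjoint directed rings, each consisting of $n$ bottlenecks, numbered modulo $n$ and separated by uncapacitated links. Each ring has a phase $\varphi\in\{0,1/J,\dots,(J-1)/J\}$, and each phase belongs to two rings.

For each ring and each $k=0,\dots,n-1$ there is a separate origin-destination pair. Its \emph{home route} enters the ring just before bottleneck $k$ and leaves it just after bottleneck $k+n-1$. Its drivers depart at rate $1$ at the times $\varphi+k+y$ modulo $n$, where $y\in[0,1)$ is called the driver's offset. Every pair has a bypass. Ramps lead from every origin to the entrance of every bottleneck, and from the exit of every bottleneck to every destination.

A route meets at most one ring, so it has at most $n$ bottlenecks. If everyone takes the home route, each ring carries one unit stream at any time. Thus the capacity is sufficient.

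Divide $[0,1)$ into $J$ equal half-open cells, let $\hat y$ be the midpoint of the cell containing $y$, and put
\[
p(y)=\frac{J+1}{2J}\cdot\frac{n-\hat y}{n-1/2}\ \le\ \frac34\cdot\frac43=1 .
\]
At any instant $2J$ unit streams are departing, two with offset in each cell. Selecting the fraction $p(y)$ of each stream therefore gives a flow of rate exactly $J+1$.

The fleet draws a ring and a shift $\sigma\in[0,1/J)$, uniformly and independently. Let $\varphi$ be the phase of this ring. For every integer $k$ the fleet plugs its bottleneck $k$ for time $\varphi+k-\sigma$, selecting the members of the plugs according to $p$. The other drivers of the chosen ring take their bypasses. Everyone else takes the home route and does not wait.

Let driver $i$ have offset $y$. The driver's ring is chosen with probability $1/(2J)$, and then by (R) the home route takes at least $n-y-\sigma$. Every other route takes at least $B=n/(2J)$. Hence
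\[
L_i\ge\frac{n-y-1/J}{2J}\ge\frac1{4J}.
\]
Since $\varphi-\sigma$ is uniform modulo $1$, driver $i$ serves in a plug with probability $p(y)/J$, at a uniformly distributed position within it. The driver takes the bypass with probability at most $1/(2J)$. Hence
\[
0<T_i\le\frac{p(y)}{J}\Big(\frac12+2B\Big)+\frac{B}{2J}=\frac{p(y)(1+4B)+B}{2J}.
\]
As $J\to\infty$ we have $B\to0$ and $p(y)\to(n-y)/(2n-1)$ uniformly in $y$. Because $n-y\ge1$, the resulting lower bound on $L_i/T_i$ tends to $2n-1$ uniformly in $i$.
\end{proof}

For a state with $\int_IT_i\,di>0$, define the mean discount factor and the delay fraction by
\[
\bar\gamma=\frac{\int_I\gamma_iT_i\,di}{\int_IT_i\,di},\qquad
D=\frac{\int_I(T_i-\tau_i)\,di}{\int_IT_i\,di}.
\]

\begin{theorem}[Full market share in networks of queues]\label{main}
Fix $n$ and one of the two classes of Definition~\ref{K}.
\begin{enumerate}
\item[i)] Let the fleet hold the whole market in a network of this class, with positive total travel time. Then $\bar\gamma\le K+1$. If the network has sufficient capacity, then
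\begin{equation}\label{frontier}
\bar\gamma\le1+(K-1)D\le K .
\end{equation}
\item[ii)] For every $D\in(0,1)$ the first bound in \eqref{frontier} is the supremum of $\bar\gamma$ over all networks of the class with sufficient capacity, all populations, and all states with delay fraction $D$ in which the fleet holds the whole market.
\item[iii)] For every $\gamma\in(0,K)$ there is a network of the class, with sufficient capacity and all $\tau_i>0$, in which the fleet holds the whole market when $\gamma_i=\gamma$ for every driver.
\end{enumerate}
\end{theorem}

\begin{proof}
i) For any fixed reference we have $L_i\le\E t_i(R_i)$. So Theorem~\ref{delay} gives
\[
\int_I\gamma_iT_i\,di\le\int_IL_i\,di\le\int_It_i^\circ\,di+K\,\E W,
\qquad\text{where}\quad \E W\le\int_I(T_i-\tau_i)\,di .
\]
In general, take as the reference a day whose total travel time is at most the mean $\int_IT_i\,di$. This gives $\bar\gamma\le1+KD\le K+1$. With sufficient capacity we can take $t_i^\circ=\tau_i$, which gives $\bar\gamma\le(1-D)+KD$.

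ii) and iii) Let $n\ge2$ and $1<K'<K$. Proposition~\ref{ring}, or Proposition~\ref{line} with $s=1$, gives a state whose times $T_i^0>0$ and $L_i^0$ satisfy $L_i^0\ge K'T_i^0$ and $\inf_iL_i^0>0$. Append to every destination an uncapacitated link of free-flow time $\tau>0$. Then
\[
\tau_i=\tau,\qquad T_i=\tau+T_i^0,\qquad L_i=\tau+L_i^0 .
\]
For ii), choose $\tau$ so that the delay fraction is $D$, and put $\gamma_i=L_i/T_i$. The fleet holds the whole market and $\bar\gamma\ge1+(K'-1)D$. Now let $K'\to K$.

For iii), take $K'>\gamma$. Then $L_i-\gamma T_i\ge(1-\gamma/K')L_i^0-(\gamma-1)\tau$, which is positive for all $i$ when $\tau$ is small.

For $n=1$ both claims reduce to finding a state with $T_i=L_i$ and a prescribed $D$. Take two parallel unit bottlenecks with free-flow time $\tau$ and constant demand of rate $2$. Send everyone to each bottleneck in turn for one unit of time, with a uniformly random phase. Each queue rises from $0$ to $1$ and falls back to $0$, so $T_i=L_i=\tau+1/2$, and $\tau$ can be chosen to give any $D\in(0,1)$.
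\end{proof}

\begin{remark}
For $K>1$, inequality \eqref{frontier} answers (Q2). In a network which needs no congestion at all, a fleet holding a population with $\bar\gamma>1$ must turn at least the fraction $(\bar\gamma-1)/(K-1)$ of all travel time into delay. The fleet must also randomize, since a deterministic assignment has $T_i\ge L_i$ for every driver.
\end{remark}

\begin{openproblem}
Without sufficient capacity, Theorem~\ref{main} places the supremum of $\bar\gamma$ in $[K,K+1]$. We have not determined its exact value.
\end{openproblem}

\section{Departure time choice at a single bottleneck}\label{vickrey}

We turn to Vickrey's model of an isolated morning peak \cite{Vickrey,ADL}. A unit mass of drivers crosses one bottleneck of capacity $1$, and the constant free-flow time is omitted. Waiting costs $1$ per unit of time. Arrival at time $u$ costs
\[
h(u)=\beta u^-+\eta u^+,\qquad 0<\beta<1,\quad\eta>0,
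\]
where $u^\pm=\max(\pm u,0)$. A trip from time $t$ to time $u$ thus costs $\psi(u)-t$, where
\[
\psi(u)=u+h(u)=(1-\beta)u+(\beta+\eta)u^+
\]
is convex and strictly increasing. Put
\[
\delta=\frac{\beta\eta}{\beta+\eta},\qquad a=-\frac\delta\beta,\qquad b=\frac\delta\eta,\qquad s_0=\frac{\delta}{1+\eta}.
\]
Then $b-a=1$, $\{h\le\delta\}=[a,b]$ and $\int_a^bh=\delta/2$. In Vickrey's equilibrium a driver departing at $t\in[a,b]$ arrives at $x^*(t)=\psi^{-1}(\delta+t)\ge t$. Everyone pays $\delta$, and the mean waiting time is $\delta/2$.

With a fleet of share $s>0$, the departures of a day form a measure $A=A^{HDV}+A^{CAV}$ on a fixed bounded interval. Here $A^{HDV}$ is deterministic with mass $1-s$, and $A^{CAV}$ is random with mass $s$. The queue present at time $t$ clears at
\[
x(t)=\sup_{t'\le t}\{t'+A([t',t])\}.
\]
Atoms of $A$, called {\bf platoons}, are allowed. A driver departing at $t$ gets a uniformly random place $\theta\in[0,1]$ in the platoon, if there is one, and arrives at $x_\theta(t)=(1-\theta)x(t-)+\theta x(t)$. The cost of departing at $t$ is therefore
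\[
c(t)=\Psi(t)-t,\qquad\text{where}\quad\Psi(t)=\int_0^1\psi(x_\theta(t))\,d\theta .
\]
An independent driver can secure $L=\inf_t\E c(t)$, and in a state all HDVs depart at times attaining $L$. Members take turns, so each pays $T=s^{-1}\E\int c\,dA^{CAV}$, including the full schedule penalty.

\begin{definition}[Advantage and spread]
The {\bf advantage} of the fleet is $V=L-T$. The {\bf spread} of a state is the largest day-to-day range of the queue at a fixed time,
\[
r=\sup_t\big(\operatorname{ess\,sup}x(t)-\operatorname{ess\,inf}x(t)\big).
\]
\end{definition}

The fleet raises $x(t)$ by between $0$ and $s$ above its value for $A^{HDV}$ alone, so $r\le s$.

\begin{theorem}[Advantage of a fleet at a bottleneck]\label{sixth}
\leavevmode
\begin{enumerate}
\item[i)] Every state satisfies $sV\le(\beta+\eta)r^2/6$. In particular, $V\le(\beta+\eta)s/6$.
\item[ii)] For every $s\in(0,1]$ and $0<r\le\min(s,s_0)$ there is a state with share $s$, spread $r$, $L=\delta$ and $sV=(\beta+\eta)r^2/6$.
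\end{enumerate}
\end{theorem}

\begin{proof}
i) Bars denote expectations. All time integrals are taken over a bounded interval which contains all departures and at whose ends $x(t)=t$ on every day.

We have $sL\le\int\E c\,d\bar A^{CAV}$. Since $A^{HDV}$ is deterministic and the terms $-t$ cancel,
\begin{equation}\label{cov}
sV\le\int\E\Psi\,d\bar A-\E\int\Psi\,dA .
\end{equation}
Write $x(t)=A((-\infty,t])+Y(t)$, where $Y(t)=\sup_{t'\le t}\{t'-A((-\infty,t'))\}$ accounts for unused capacity. The function $Y$ is nondecreasing and Lipschitz, and $dY$ is carried by $\{t:x(t)=t\}$. On this set $\Psi(t)=\psi(t)$, while $\Psi\ge\psi$ everywhere. Therefore
\[
\E\int\Psi\,dY=\int\psi\,d\bar Y\le\int\E\Psi\,d\bar Y .
\]
As $dA=dx-dY$, inequality \eqref{cov} remains true with $dA$ and $d\bar A$ replaced by $dx$ and $d\bar x$.

For continuous $f$, a change of variables gives
\begin{equation}\label{change}
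\int\!\!\int_0^1f(x_\theta(t))\,d\theta\,dx(t)=\int f(u)\,du=\int\!\!\int_0^1f(\bar x_\theta(t))\,d\theta\,d\bar x(t),
\end{equation}
because $x$ and $\bar x$ are nondecreasing and have the same end values. Taking $f=\psi$ we obtain
\begin{equation}\label{gap}
sV\le(\beta+\eta)\int\!\!\int_0^1\Big(\E[x_\theta(t)^+]-\bar x_\theta(t)^+\Big)\,d\theta\,d\bar x(t).
\end{equation}

If $r=0$ the right side vanishes, so let $r>0$. We claim that a random variable $X$ with mean $m$ and values in an interval $[y,y+r]$ satisfies
\[
\E X^+-m^+\le G(m):=\frac{((r-|m|)^+)^2}{4r}.
\]
The left side is unchanged when $X$ is replaced by $-X$, so assume $m\le0$. If $y+r\le0$, it is zero. Otherwise $y\le0<y+r$ and $X^+\le(y+r)(X-y)/r$, whence
\[
\E X^+\le\frac{(y+r)(m-y)}r\le\frac{(r+m)^2}{4r}=G(m).
\]
The claim applies to $X=x_\theta(t)$, since the bound $r$ on the range passes to left limits and convex combinations. By \eqref{gap} and \eqref{change}, $sV\le(\beta+\eta)\int_{\mathbb R}G=(\beta+\eta)r^2/6$.

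ii) For $p\in[0,1]$ put
\[
d(p)=p\,\psi(rp)+(1-p)\,\psi(rp-r)-\delta=r\big[(1+\eta)p^2-(1-\beta)(1-p)^2\big]-\delta .
\]
This function is strictly increasing, with $x^*(d(0))=-r$ and $x^*(d(1))=r$. Since $r\le s_0$, we have $[-r,r]\subset[a,b]$ and hence $[d(0),d(1)]\subset[a,b]$.

The fleet releases one platoon of mass $r$ at time $d(U)$, where $U$ is uniform on $[0,1]$. The other $s-r$ members and the HDVs share a deterministic schedule, whose cumulative function $H$ is given by
\[
a+H(t)=\begin{cases}
x^*(t),& a\le t\le d(0),\\
rp-r,& t=d(p),\ 0\le p\le1,\\
x^*(t)-r,& d(1)\le t\le b.
\end{cases}
\]
The function $H$ is continuous and increases from $0$ to $1-r$.

We check that the bottleneck is never idle during $[a,b]$. Outside $[d(0),d(1)]$ the cumulative departures are those of Vickrey's equilibrium. Inside, it suffices that $rp-r-d(p)\ge0$. This expression is concave in $p$, and its end values $\delta-\beta r$ and $\delta-(1+\eta)r$ are nonnegative. Consequently
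\[
x(t)=a+H(t)+r\,\mathbf 1\{d(U)\le t\}\qquad(a\le t\le b),
\]
and the spread is $r$.

A driver departing at $d(p)$ arrives at $rp$ with probability $p$ and at $rp-r$ otherwise. By the definition of $d$, the expected cost is $\delta$. It is also $\delta$ in the rest of $[a,b]$, and it is $h(t)>\delta$ outside. So we have a state with $L=\delta$.

A member of the platoon arrives at $r(U+\theta-1)$. The variable $U+\theta-1$ has mean $0$, and its positive part has mean $1/6$. The expected cost in the platoon is therefore
\[
\E\,\psi(r(U+\theta-1))-\E\,d(U)=\frac{(\beta+\eta)r}6-\Big(\frac{(\beta+\eta)r}3-\delta\Big)=\delta-\frac{(\beta+\eta)r}{6}.
\]
All other departures cost $\delta$ in expectation, so $sV=(\beta+\eta)r^2/6$.
\end{proof}

In this section we express reluctance by a mode-specific constant, as allowed in \cite[Appendix A]{JKW}: $u^{CAV}=T+\rho$ and $u^{HDV}=L$. Members stay exactly when $V\ge\rho$.

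\begin{corollary}[Critical mass]\label{critical}
Let all drivers have the same reluctance $\rho$, with $0<\rho\le(\beta+\eta)s_0^2/6$. A fleet of share $s\in(0,1]$ can keep its members if and only if
\[
s\ge\frac{6\rho}{\beta+\eta}.
\]
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{sixth}i. For sufficiency use Theorem~\ref{sixth}ii with $r=\min(s,s_0)$. If $s\le s_0$, then $V=(\beta+\eta)s/6\ge\rho$. If $s>s_0$, then $V=(\beta+\eta)s_0^2/(6s)\ge\rho$.
\end{proof}

A large fleet can use platoons larger than $s_0$. For a full fleet we find the optimum under one restriction: the rush hour must end no later than it did without the fleet.

\begin{theorem}[Full market share at a bottleneck]\label{full}
Let $s=1$ and put
\[
P(t)=\frac{\delta-h(t)}{\delta-h(t)+b-t}\quad(a\le t<b),\qquad V^*=\int_a^bP(t)\,(\delta-h(t))\,dt>0 .
\]
Among all states in which every vehicle arrives by time $b$, the largest advantage is $V^*$. It is attained by a state with $L=\delta$ whose mean waiting time is $\delta/2-V^*$.
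\end{theorem}

\begin{proof}
We use the identities
\[
\psi(b)-\psi(t)=\delta-h(t)+b-t=\frac{b-t}{1-P(t)},\qquad P(t)(b-t)=(1-P(t))(\delta-h(t)).
\]
The queue has length $x(t)-t$, so the total waiting time on any day is $\int(x(t)-t)\,dt$.

The function $P$ is continuous and $P(a)=0$. Its odds $P/(1-P)$ equal the chord slope $(h(b)-h(t))/(b-t)$, so $P$ is nondecreasing by convexity of $h$. Draw $\sigma\in[a,b]$ with $\Pr(\sigma\le t)=P(t)$ for $t<b$, placing the remaining probability at $b$. The fleet departs at rate $1$ during $[a,\sigma)$ and releases everyone else at time $\sigma$.

Then $x(t)=t$ for $t<\sigma$ and $x(t)=b$ for $\sigma\le t\le b$. On $[a,b)$ we get
\[
\E c(t)=h(t)+P(t)(\psi(b)-\psi(t))=\delta,
\]
and elsewhere $c=h\ge\delta$. So $L=\delta$. Arrivals fill $[a,b]$ every day, at schedule cost $\delta/2$. The mean waiting time is
\[
\int_a^bP(t)(b-t)\,dt=\int_a^b(1-P)(\delta-h)=\delta/2-V^* .
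\]
Hence $V=V^*$.

Conversely, let every vehicle arrive by time $b$. Departing just after $b$ shows that $L\le\delta$. Let $t\in(a,b)$ not be an atom of $\bar A$. Since $t\le x(t)\le b$, convexity of $\psi$ gives
\[
L\le\E\psi(x(t))-t\le h(t)+\frac{\E[x(t)-t]}{1-P(t)}.
\]
Thus
\[
\E[x(t)-t]\ge(1-P(t))(L-h(t))\ge(1-P(t))(\delta-h(t))-(\delta-L).
\]
Integrating over $[a,b]$, the mean waiting time is at least $\delta/2-V^*-(\delta-L)$. Vehicles arrive at rate at most $1$, so the schedule cost is at least $\int_a^bh=\delta/2$. Adding the two bounds gives $T\ge L-V^*$.
\end{proof}

\begin{openproblem}
For $s>s_0$, with no restriction on the spread or on the end of the rush hour, the results above give only upper and lower bounds on the advantage. Its exact maximum is open.
\end{openproblem}

\section{Illustrative scenarios}\label{scenarios}

\subsection{Parallel arterial roads}

Take the network of Proposition~\ref{line} with $M=20$ roads, $n=8$ bottlenecks on each and $J=4$, so that $B=0.2$. Without the fleet nobody is delayed. A full fleet blocks one road per day, and the estimate in the proof gives
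\[
T/L\le(1.25\cdot1.8+0.4)/8<1/3 .
\]
Each member thus suffers less than a third of the mean delay of the best independent driver. All members receive the same offer, so the fleet needs no information about individual discount factors.

More generally, the factor guaranteed by Proposition~\ref{line} is proportional to the share $s$. Once this factor exceeds the drivers' common $\gamma$, it does so at every larger share in the same network, and the remaining HDVs would prefer the members' offer to their own routes.

\subsection{The morning commute}

Take $\beta=0.61$ and $\eta=2.38$, the values based on \cite{Small} and used in \cite{ADL}. Then $\delta\approx0.486$ and $s_0\approx0.144$. If the peak lasts two hours, the equilibrium trip costs the equivalent of $58$ minutes. By Theorem~\ref{sixth}, a fleet with a $10\%$ share can offer its members $6$ minutes less and cannot do better. The expected cost of the HDVs is unchanged.

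For a full fleet, integration with $z=(1-\beta)\eta/(\beta+\eta)$ gives
\[
V^*=\frac{\delta^2}{2(1+\eta)}+\frac{\beta^2}{(1-\beta)^3}\Big(-\ln(1-z)-z-\frac{z^2}2\Big)\approx0.117,
\]
or $14$ minutes. The mean waiting time falls from $29$ to $15$ minutes, which is a reduction of $48\%$. On about $30\%$ of days there is no queue at all. On the others a single queue appears without warning, and takes between $24$ minutes and two hours to clear. At each departure time inside the peak an outsider's waiting time takes exactly two values, which is the bimodal pattern anticipated in \cite{JKW}.

\section{Discussion}\label{discussion}

The results can be summarized as follows.
\begin{itemize}
\item With point queues and at least two bottlenecks on a route, a fleet may hold a market which contains no enthusiasts. With static delay functions it cannot.
\item Over networks with periodic demand, sufficient capacity and at most $n$ bottlenecks per route, the reluctance it can overcome has supremum $2n-1$, or $n$ for acyclic networks with a common origin or destination. The accompanying lower bound on delay is sharp as well (Theorem~\ref{main}).
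\item At Vickrey's bottleneck the best advantage grows linearly with the share up to $s_0$, which creates a critical mass (Corollary~\ref{critical}).
\end{itemize}

Two points matter for regulation. First, none of our strategies uses the discount factors of individual drivers, so keeping these private would not remove the incentive to randomize. Second, randomization has opposite effects on mean costs in the two settings. Rolling roadblocks create delay where none is needed, whereas random platoons in the morning commute reduce it. A uniform cap on variability would restrain both.

The network constants are worst-case values, and a given city may be far from them. The constructions use conveniently placed ramps and ongoing periodic demand. They do not cover the first drivers of an isolated peak, who have no queue ahead of them. Throughout, queues take up no space, members obey their instructions, and HDVs receive no live traffic information. Natural next steps are:
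\begin{itemize}
\item Finding how much of the advantage survives when HDVs observe queues with a delay.
\item Extending Theorem~\ref{delay} to queues with spillback.
\item Finding the exact advantage of a partial fleet in a network, for which Proposition~\ref{line} gives only a lower bound.
\item Modelling the day-to-day learning by which a fleet above the critical mass would grow, and the competition between several fleets.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ADL} R. Arnott, A. de Palma, R. Lindsey, Economics of a bottleneck, \emph{Journal of Urban Economics} 27 (1990), 111--130.
\bibitem{BFA} U. Bhaskar, L. Fleischer, E. Anshelevich, A Stackelberg strategy for routing flow over time, arXiv:1010.3034.
\bibitem{BEL} A. Blum, E. Even-Dar, K. Ligett, Routing without regret: on convergence to Nash equilibria of regret-minimizing algorithms in routing games, \emph{Theory of Computing} 6 (2010), 179--199.
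\bibitem{JGK} G. Jamr\'oz, {\L}. Gorczyca, R. Kucharski, Randomized routing strategies of fleets of CAVs may prove market efficient, arXiv:2607.14859.
\bibitem{JKW} G. Jamr\'oz, R. Kucharski, D. Watling, Market share maximizing strategies of CAV fleet operators may cause chaos in our cities, arXiv:2512.03524.
\bibitem{KST} F. Koessler, M. Scarsini, T. Tomala, Correlated equilibria in large anonymous Bayesian games, arXiv:2107.06312.
\bibitem{LG} R. Lamotte, N. Geroliminis, Monotonicity in the trip scheduling problem, \emph{Transportation Research Part B} 146 (2021), 14--25.
\bibitem{MV} H. Moulin, J.-P. Vial, Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon, \emph{International Journal of Game Theory} 7 (1978), 201--221.
\bibitem{Mounce} R. Mounce, Convergence in a continuous dynamic queueing model for traffic networks, \emph{Transportation Research Part B} 40 (2006), 779--791.
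\bibitem{MS} R. Mounce, M. Smith, Uniqueness of equilibrium in steady state and dynamic traffic networks, in: \emph{Transportation and Traffic Theory 2007}, Elsevier, 2007.
\bibitem{Riesz} F. Riesz, Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood, \emph{Journal of the London Mathematical Society} 7 (1932), 10--13.
\bibitem{RST} T. J. Rivera, M. Scarsini, T. Tomala, Efficiency of correlation in a bottleneck game, HEC Paris Research Paper 1289, 2018.
\bibitem{SLPB} H. E. Silva, R. Lindsey, A. de Palma, V. A. C. van den Berg, On the existence and uniqueness of equilibrium in the bottleneck model with atomic users, \emph{Transportation Science} 51 (2017), 863--881.
\bibitem{Small} K. A. Small, The scheduling of consumer activities: work trips, \emph{American Economic Review} 72 (1982), 467--479.
\bibitem{SG} M. J. Smith, M. O. Ghali, Dynamic traffic assignment and dynamic traffic control, in: \emph{Proceedings of the 11th International Symposium on Transportation and Traffic Theory}, Elsevier, 1990.
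\bibitem{Vickrey} W. S. Vickrey, Congestion theory and transport investment, \emph{American Economic Review} 59 (1969), 251--260.
\end{thebibliography}

\end{document}
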